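# Waterline: Minimax Dynamic Regret for Online Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized review summarization relies on an estimate of user preferences that is revised from scalar feedback. Roy, Capponi and Goyal analyze this step for $K$ aspects, $T$ rounds, feedback of magnitude at most $c$, and preferences of path variation $V_T$. Their dynamic regret bound, optimally tuned, has order $c\sqrt{T(1+V_T)\log(KT)}$. General-purpose methods remove the logarithm, but they determine the best possible regret only up to a constant factor.

We solve the underlying game. For every integer $m\ge0$, we determine the minimax value of the regret minus $cmV_T/2$ to within an additive $c/2$, uniformly in $K$, $T$ and $m$. The upper bound is achieved by an efficient deterministic update. Under a variation budget $2\le V\le 2T$, the minimax regret is
$$c\sqrt{(1-1/K)\,TV}-\frac{cV}{4}+O\big(c\sqrt T+cV^{3/2}T^{-1/2}\big),$$
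and the leading constant is attainable without knowing $V$. For stationary preferences and odd $T$, we obtain the exact minimax regret for every $K$.

## 1 Introduction

A personalized summary is useful only while the system's picture of its reader remains accurate. The Prefer framework of Roy, Capponi and Goyal [17] represents the reader by a probability vector over review aspects. It revises this vector after each interaction by entropic mirror descent on a truncated simplex. Their main theorem bounds the dynamic surrogate regret against a drifting true preference. With their step-size schedule and horizon-dependent truncation, the bound is $O((1+V_T)\sqrt T\log(KT))$. Tuning the step size to $V_T$ reduces it to order $\sqrt{T(1+V_T)\log(KT)}$.

However, that analysis uses only an $\ell_\infty$ bound on the gradients. Each gradient is a scalar multiple of a probability vector, so it is also bounded in $\ell_1$. Euclidean methods therefore already give order $\sqrt{T(1+V_T)}$ [19], and the exponents cannot be improved. What remains is a finer question: *How much regret does a given amount of preference drift force, and which update incurs no more than that?*

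We answer it with an update called Waterline, under the assumptions on feedback and preferences made in [17]. The paper makes three contributions. First, when each unit of drift is charged $cm/2$, we prove upper and lower bounds that differ by less than $c/2$ at every horizon and in every dimension. Second, under a hard drift budget, we identify the leading constant and the second-order term of the minimax regret, and we attain both without knowing the budget. Third, for stationary preferences, we extend Cover's two-expert formula to every number of aspects, with equality at all odd horizons.

## 2 Related Work

Dynamic regret in terms of path length goes back to Zinkevich [20], and Hall and Willett [9] developed the mirror-descent version on which [17] builds. On the simplex, fixed share [10, 5] gives square-root dependence on the variation, with logarithmic factors. Zhang, Lu and Zhou [19] obtain the optimal order for convex losses by aggregating step sizes, and Wang et al. [18] recently recovered that order through a reduction to switching regret. *These results settle the rate but leave the minimax constant undetermined.*

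Exact solutions are known mainly for fixed comparators. Cover [6] solved the two-expert game, and Luo and Schapire [14] solved the game whose losses are unsigned basis vectors. Kwon and Perchet [13] give optimal orders for sparse gains and for sparse losses. For losses in a cube, explicit solutions are available for a few experts [8, 1, 4]. Closest to our construction is the *max potential* of Kobzar, Kohn and Wang [11], which solves a continuum equation for the static game. Our potential is a lattice counterpart of theirs, and an adversary that perturbs only the leader appears in [1, 11]. Koolen et al. [12] solve a game with a moving comparator, for squared loss and a quadratic movement penalty. *None of these works treats linear losses against comparators of bounded path variation.*

We also borrow several standard tools. Our scores are the work function of a uniform metrical task system [3, 2]. Our profiles modify the Euclidean projection onto the simplex, also called sparsemax [15]. We pass from integer to real scores by the Lovász extension of an $L$-convex function [7], and we mix profiles using the discrete Bessel chain of Pitman [16]. The aggregation over unknown budgets follows [19]. *The new ingredient is a one-step inequality with no discretization error* (Lemma 7), which reduces the $K$-dimensional game to a one-dimensional walk.

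## 3 Problem Setup

*Feedback and loss.* Fix $K\ge2$, a horizon $T\ge1$ and $c>0$. Let $\Delta$ be the probability simplex in $\mathbb R^K$. In round $t$ the learner chooses $\widehat w_t\in\Delta$. It then observes an evidence profile $z_t\in\Delta$ and centered feedback $\widetilde f_t\in[-c,c]$. The surrogate loss is $\ell_t(w)=-\widetilde f_t\langle w,z_t\rangle$. We write $h_t=\widetilde f_tz_t/c$ for the normalized gain, so that $\|h_t\|_1\le1$.

*Drift and regret.* For true preferences $w_1,\dots,w_T\in\Delta$, set
$$V_T=\sum_{t=2}^T\|w_t-w_{t-1}\|_1,\qquad R_T=\sum_{t=1}^T\big[\ell_t(\widehat w_t)-\ell_t(w_t)\big]=c\sum_{t=1}^T\langle h_t,w_t-\widehat w_t\rangle .$$
An *instance* is a sequence $(\widetilde f_t,z_t,w_t)_{t\le T}$. The minimax regret $R^*(T,V)$ is the infimum, over possibly randomized learners, of the supremum of $\mathbb E R_T$ over instances with $V_T\le V$. Our learners are deterministic, so their guarantees also hold when evidence and feedback depend on the learner's choices.

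*Random-walk notation.* Put $\kappa=1-1/K$. For an integer $m\ge0$, put $M=2m+1$. With $(S_t)$ the simple symmetric random walk started at $0$, define
$$\Lambda_T(m)=\sum_{t=0}^{T-1}\mathbb P(S_t\equiv0 \bmod M).$$
Lemma 9 shows that $T/M\le\Lambda_T(m)\le T/M+M/4$.

## 4 Waterline: The Update and Its Guarantees

The update has one integer parameter $m$. For $m=0$ it always plays the uniform vector. For $m\ge1$ it has three components.

### 4.1 Clipped Aspect Scores

The learner accumulates gains, but lets no aspect fall more than $m$ behind the leader:
$$x_0=0,\qquad x_t=\mathcal C(x_{t-1}+h_t),\qquad \mathcal C(y)_i=\max\{y_i,\ \max_k y_k-m\}.\tag{1}$$

### 4.2 Water-Level Profiles

For $x\in\mathbb Z^K$ and an integer $j\ge0$, define the mass above height $y$ and the *water level* by
$$W_x(y)=\sum_i(x_i-y)_+,\qquad \tau_j(x)=\min\{y\in\mathbb R: W_x(y)\le j\}.$$
Thus $W_x(\tau_j(x))=j$. With $A=\{i:x_i\ge\tau_j(x)\}$, let
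$$q^j_i(x)=\begin{cases}2\,(x_i-\tau_j(x))+1/|A|,& i\in A,\\ 0,& i\notin A.\end{cases}$$
These entries are nonnegative and sum to $2j+1$.

We extend any function $g$ on $\mathbb Z^K$ to $\mathbb R^K$ by rounding all coordinates with a common offset:
$$\bar g(x)=\int_0^1 g(\lfloor x+u\mathbf 1\rfloor)\,du .$$
This gives the probability vectors
$$p^b=\frac{\bar q^{\,b-1}+\bar q^{\,b}}{4b}\quad(1\le b<m),\qquad p^m=\frac{\bar q^{\,m}}{M}.$$

### 4.3 Mixing and Regret Bounds

Let $(B_n)$ be the Markov chain on $\{1,\dots,m\}$ that starts at $1$, is absorbed at $m$, and otherwise moves from $b$ to $b\pm1$ with probability $(b\pm1)/(2b)$. Waterline plays
$$\widehat w_t=\sum_{b=1}^m\mathbb P(B_{T-t}=b)\,p^b(x_{t-1}).\tag{2}$$
The rounding integral involves at most $K+1$ lattice points. A round therefore takes $O(K^2m)$ arithmetic operations, after $O(Tm)$ operations to tabulate the chain.

**Theorem 1.** *Let $K\ge2$, $T\ge1$ and $m\ge0$ be integers.*

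*(i) On every instance, Waterline with parameter $m$ satisfies*
$$R_T\le c\kappa\Lambda_T(m)+\frac{cm}{2}V_T+\frac{c\kappa}{2}.$$

*(ii) There is a random instance, drawn independently of the learner, on which every learner satisfies*
$$\mathbb E\Big[R_T-\frac{cm}{2}V_T\Big]=c\kappa\Lambda_T(m).$$

To state the result for a hard budget, define the disjoint intervals
$$I_0=[2\kappa,\infty),\qquad I_m=\Big[\frac{2\kappa}{(2m+1)(m+1)},\ \frac{2\kappa}{(2m+1)m}\Big]\quad(m\ge1).$$

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $K\ge2$, $T\ge1$ and $2\le V\le2T$.*

*(i) The minimax regret satisfies*
$$-C\sqrt T\ \le\ \frac{R^*(T,V)}{c}-\Big(\sqrt{\kappa TV}-\frac V4\Big)\ \le\ C\Big(\sqrt T+\frac{V^{3/2}}{\sqrt T}\Big).$$

*(ii) If $V/T\in I_m$, then*
$$\Big|\frac{R^*(T,V)}c-\frac{\kappa T}{2m+1}-\frac{mV}{2}\Big|\le C\sqrt T.$$

*(iii) One deterministic polynomial-time learner, given only $K$, $T$ and $c$, satisfies on every instance*
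$$\frac{R_T}{c}\le\sqrt{\kappa TV_T}-\frac{V_T}{4}+C\Big(\sqrt T\log(2+V_T)+\frac{V_T^{3/2}}{\sqrt T}\Big).$$

The proofs are in Appendix A. For the upper bounds, one round of feedback is charged to one random-walk step in the index $j$ of the water level. For the lower bounds, the adversary rewards a uniformly random aspect whenever all scores are tied, and otherwise gives the leader a random sign.

Theorem 2 gives $R^*(T,V)\sim c\sqrt{\kappa TV}$, uniformly in $K$, whenever $V\to\infty$ and $V=o(T)$. The term $-cV/4$ is the true second-order term when $\sqrt T\ll V\ll T$. Part (iii) attains both without knowledge of the drift. Part (ii) gives the exact limiting regret per round for drift rates in $\bigcup_m I_m$.

Theorem 1 also covers small drift. For stationary preferences and odd $T$, it yields $R^*(T,0)=c\kappa\,\mathbb E|S_T|$ (Corollary 11). For fixed $V>0$, it determines the best guarantee that is concave in the variation, up to an error independent of $T$ and $K$ (Corollary 12).

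## 5 Comparison with Earlier Bounds

The table compares guarantees for $c=1$ and $1\ll V\ll T$. The second row applies [19, Theorem 3] with diameter $\sqrt2$ and Euclidean path length at most $V/\sqrt2$.

| Method | Regret bound | Needs $V$ | Bound divided by $R^*$ |
|---|---|---|---|
| Entropic update [17], best tuning | order $\sqrt{TV\log(KT)}$ at their truncation | yes | unbounded |
| Ader [19] | $(3/\sqrt2+o(1))\sqrt{TV}$ | no | $3/\sqrt{2\kappa}+o(1)$ |
| Theorem 2(iii) | $(1+o(1))\sqrt{\kappa TV}$ | no | $1+o(1)$ |

For known $V$, the leading term of the upper bound can also be reached by tightening Zinkevich's analysis [20]. Start projected gradient ascent at $\mathbf 1/K$, and use $\|z_t-\mathbf 1/K\|_2^2\le\kappa$ and $2\langle\widehat w_t,w_{t-1}-w_t\rangle\le\|w_t-w_{t-1}\|_1$. The usual telescoping gives $(\kappa+V)/(2\eta)+\eta\kappa T/2$, whose minimum over the step size $\eta$ is $\sqrt{\kappa T(\kappa+V)}$.

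Our results improve on this tightened bound as well. It is too large by a factor tending to $\sqrt{\pi/2}$ at $V=0$, and by about $V/4$ when $\sqrt T\ll V\ll T$. At $V=\kappa T/2$ it equals $\kappa T/\sqrt2$, whereas the minimax regret is $7\kappa T/12+O(\sqrt T)$.

## 6 Conclusion

We determined the value of the preference-tracking game of [17] to within half of one round's maximal feedback, at every integer switching price. The number of aspects enters the resulting formula only through the factor $1-1/K$. The same analysis gives the sharp constant and second-order term under a drift budget, and the exact stationary regret at odd horizons.

## References

[1] Y. Abbasi-Yadkori, P. Bartlett, V. Gabillon. Near minimax optimal players for the finite-time 3-expert prediction problem. NeurIPS, 2017.

[2] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning* 39, 2000.

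[3] A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM* 39, 1992.

[4] J. Calder, N. Drenska. An explicit solution of the five-expert prediction PDE and the exact optimality set of COMB. arXiv:2609.14892, 2026.

[5] N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). NeurIPS, 2012.

[6] T. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.

[7] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[8] N. Gravin, Y. Peres, B. Sivan. Towards optimal algorithms for prediction with expert advice. SODA, 2016.

[9] E. Hall, R. Willett. Dynamical models and tracking regret in online convex programming. ICML, 2013.

[10] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning* 32, 1998.

[11] V. Kobzar, R. Kohn, Z. Wang. New potential-based bounds for prediction with expert advice. COLT, 2020.

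[12] W. Koolen, A. Malek, P. Bartlett, Y. Abbasi-Yadkori. Minimax time series prediction. NeurIPS, 2015.

[13] J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. *JMLR* 17, 2016.

[14] H. Luo, R. Schapire. Towards minimax online learning with unknown time horizon. ICML, 2014.

[15] A. Martins, R. Astudillo. From softmax to sparsemax. ICML, 2016.

[16] J. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.* 7, 1975.

[17] M. Roy, A. Capponi, V. Goyal. Prefer: personalized review summarization with online preference learning. arXiv:2605.05911, 2026.

[18] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[19] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

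[20] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## Appendix A. Regret Analysis

By scaling, we take $c=1$. We write $\max x$ for the largest coordinate of $x$, and $e_i$ for the $i$th basis vector.

### A.1 Scores and Water Levels

**Lemma 3 (Scores dominate comparators).** *For $m\ge0$, the scores (1) satisfy*
$$\sum_{t=1}^T\langle h_t,w_t\rangle\le\max x_T+\frac m2V_T$$
*for every preference sequence, with equality for some sequence. If $\mathcal C$ never raises a coordinate, a constant sequence gives equality.*

*Proof.* Since $h_t\le x_t-x_{t-1}$ coordinatewise, summation by parts gives
$$\sum_t\langle h_t,w_t\rangle\le\langle x_T,w_T\rangle+\sum_{t<T}\langle x_t,w_t-w_{t+1}\rangle .$$
The coordinates of $x_t$ lie in an interval of length $m$, and those of $w_t-w_{t+1}$ sum to zero. So each term of the last sum is at most $\frac m2\|w_t-w_{t+1}\|_1$.

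For equality, take $w_t=e_{i_t}$, chosen backwards. Let $i_T$ maximize $x_{T-1}+h_T$. For $t<T$, set $i_t=i_{t+1}$ unless $\mathcal C$ raises that coordinate in round $t$. In that case let $i_t$ maximize $x_{t-1}+h_t$. Coordinate $i_t$ is never raised in round $t$, and at each switch $x_{t,i_t}-x_{t,i_{t+1}}=m$. Hence every inequality above is tight. ∎

For $x\in\mathbb Z^K$ and integers $j\ge0$, define
$$H_j(x)=j+\tau_j(x),\qquad \Psi_j=H_0+2\sum_{\theta=1}^jH_\theta,\qquad \Psi_{-1}=-\Psi_0 .$$
For every $j\ge0$ we then have
$$\tfrac12(\Psi_{j-1}+\Psi_{j+1})-\Psi_j=H_{j+1}-H_j.\tag{3}$$

**Lemma 4 (Basic properties).**

*(a) If $x\in\mathbb Z^K$ and $s=|\{i:x_i\ge\tau_j(x)\}|$, then $\tau_{j+1}(x)=\tau_j(x)-1/s$.*

*(b) We have $\bar H_0(x)=\max x$, $\ 0\le\bar H_{j+1}-\bar H_j\le\kappa$, and $\bar H_j(0)=\kappa j$.*

*(c) If $j\le m$, then $\bar H_j(\mathcal C(x))=\bar H_j(x)$.*

*Proof.* (a) Write $\tau=\tau_j(x)$. The equation $W_x(\tau)=j$ shows that $s\tau$ is an integer. So every coordinate below $\tau$ is at most $\tau-1/s$, and $W_x(\tau-1/s)=j+1$.

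(b) The first claim follows from $\int_0^1\lfloor a+u\rfloor\,du=a$. The second follows from (a), and the third from $\tau_j(0)=-j/K$.

(c) Since $m$ is an integer, $\mathcal C$ commutes with $x\mapsto\lfloor x+u\mathbf 1\rfloor$. We may therefore assume $x\in\mathbb Z^K$. The functions $W_x$ and $W_{\mathcal C(x)}$ agree on $[\max x-m,\infty)$. Both water levels are at least $\max x-j$, so they lie in this ray and coincide. ∎

**Lemma 5 (Increments).** *Fix $j\ge0$, $x\in\mathbb Z^K$ and a coordinate $i$. Put*
$$D_i(x)=\Psi_j(x+e_i)-\Psi_j(x),\qquad d=|\{k:x_k>x_i\}|,\qquad r=j-W_x(x_i+1).$$
*Then $r\ge d$ if and only if $x_i\ge\tau_j(x)$, and*
$$D_i(x)=\begin{cases}2(x_i-\tau_j(x))+1,& r\ge d,\\[2pt] \dfrac{r_+(r_++1)}{d(d+1)},& r\le d,\ d\ge1.\end{cases}$$

*Proof.* Put $a=W_x(x_i+1)$. The equivalence follows from $W_x(x_i)=a+d$. Write $\tau_\theta$ and $\tau'_\theta$ for the levels of $x$ and $x+e_i$.

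If $d=0$, then $r=j\ge d$. Here $\tau'_0=\tau_0+1=x_i+1$, and $\tau'_\theta=\tau_{\theta-1}$ for $\theta\ge1$. Summing gives the first formula.

Let $d\ge1$. The functions $W_{x+e_i}$ and $W_x$ agree above $x_i+1$ and differ by $1$ below $x_i$. Between these points they are affine, with slopes $-(d+1)$ and $-d$. Therefore
$$\tau'_\theta-\tau_\theta=\begin{cases}0,&\theta\le a,\\ (\theta-a)/(d(d+1)),&a\le\theta\le a+d,\\ \tau_{\theta-1}-\tau_\theta,&\theta\ge a+d+1.\end{cases}$$
Sum twice these differences over $1\le\theta\le j$, and use $\tau_{a+d}=x_i$. ∎

**Lemma 6 (Convexity).** *For $j\ge0$, the function $\bar\Psi_j$ is convex on $\mathbb R^K$.*

*Proof.* We first show that $D_i(x+e_k)\le D_i(x)$ for $k\ne i$. Raising $x_k$ weakly increases $\tau_j$ and $d$, and weakly decreases $r$. Each formula of Lemma 5 thus weakly decreases. The only possible change of case is from $r\ge d$, where $D_i\ge1$, to $r<d$, where $D_i<1$.

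We also have $\Psi_j(x+\mathbf 1)=\Psi_j(x)+2j+1$. So $\Psi_j$ is $L$-convex, and convexity of its extension is standard [7]. We include the argument.

The function $\bar\Psi_j$ is continuous. Off the hyperplanes $\{x_i-x_k\in\mathbb Z\}$, $i\neq k$, differentiating the rounding integral gives
$$\partial_i\bar\Psi_j(x)=D_i(\lceil x-x_i\mathbf 1\rceil).$$
These derivatives are locally constant and sum to $2j+1$. Cross a single hyperplane in the direction of increasing $x_i-x_k$. Then $\partial_i$ increases by some $\gamma\ge0$, and $\partial_l$ is unchanged for $l\ne i,k$. So the gradient jumps by $\gamma(e_i-e_k)$. The slope along any generic line is therefore nondecreasing, and continuity gives convexity. ∎

**Lemma 7 (One-step inequality).** *For $j\ge0$, $x\in\mathbb R^K$ and $\|h\|_1\le1$,*
$$\bar\Psi_j(x+h)-\langle\bar q^{\,j}(x),h\rangle\le\tfrac12\big(\bar\Psi_{j-1}(x)+\bar\Psi_{j+1}(x)\big).$$

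*Proof.* By Lemma 6 it suffices to treat $h=\pm e_i$. These shifts commute with rounding, so it suffices to treat $x\in\mathbb Z^K$. Write $\tau=\tau_j(x)$, $A=\{k:x_k\ge\tau\}$, $s=|A|$, $q=q^j(x)$ and $x'=x-e_i$. By (3) and Lemma 4(a), we must prove
$$D_i(x)-q_i\le1-\frac1s\qquad\text{and}\qquad q_i-D_i(x')\le1-\frac1s.$$

*First inequality.* For $i\in A$, Lemma 5 gives equality. For $i\notin A$, we have $q_i=0$ and $r<d$, and $D_i(x)=0$ unless $r\ge1$. If $r\ge1$, then $x_i<\tau\le x_i+1$. Hence $d=s$ and
$$D_i(x)\le\frac{s-1}{s+1}\le1-\frac1s.$$

*Second inequality.* For $i\notin A$, it follows from $D_i\ge0$.

If $x_i\ge\tau+1$, then $W_{x'}=W_x-1$ on $(-\infty,\tau]$. So $\tau_j(x')=\tau_{j+1}(x)=\tau-1/s$. Lemma 5 gives
$$D_i(x')=2\big(x_i-1-\tau+1/s\big)+1=q_i-1+1/s.$$

It remains to treat $\tau\le x_i<\tau+1$, where $A=\{k:x_k\ge x_i\}$. The parameters of Lemma 5 at $x'$ are $d=s-1$ and $r=s(x_i-\tau)\in\{0,\dots,s-1\}$. Also $q_i=(2r+1)/s$. If $s=1$, then $D_i(x')=q_i=1$. If $s\ge2$, then
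$$D_i(x')-q_i+1-\frac1s=\frac{r(r+1)}{s(s-1)}-\frac{2r+2-s}{s}=\frac{(s-1-r)(s-2-r)}{s(s-1)}.$$
The last numerator is a product of consecutive integers, so it is nonnegative. ∎

### A.2 The Game with a Price on Drift

Let $Y_t$ be the distance from $S_t$ to $M\mathbb Z$. For $m\ge1$, this is a Markov chain on $\{0,\dots,m\}$. It moves from $0$ to $1$. Elsewhere it takes a fair $\pm1$ step, except that an upward step from $m$ leaves it at $m$. For $m=0$ it is identically zero. In both cases $\Lambda_T(m)=\mathbb E|\{0\le t<T:Y_t=0\}|$.

Let $m\ge1$. For a function $f$ on $\{0,\dots,m\}$, define the averages
$$U_j(f)=\frac{f(0)+2\sum_{\theta=1}^jf(\theta)}{2j+1},\qquad \mu'_b=\frac{2b-1}{4b}U_{b-1}+\frac{2b+1}{4b}U_b\quad(1\le b\le m).$$
Set $\mu_b=\mu'_b$ for $b<m$, and $\mu_m=U_m$. Direct calculation gives
$$(\mu_m-\mu'_m)(f)=\frac{2m-1}{2mM}\big(f(m)-U_{m-1}(f)\big).\tag{4}$$

Let $P_b(x)$ be the $\mu_b$-average of $\theta\mapsto\bar H_\theta(x)$. Thus $P_b=(\bar\Psi_{b-1}+\bar\Psi_b)/(4b)$ for $b<m$, and $P_m=\bar\Psi_m/M$. The potential with $n$ rounds remaining is
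$$\Phi_n(x)=\mathbb E\,P_{B_n}(x)+\frac\kappa M\sum_{l=0}^{n-1}\mathbb P(B_l=m).$$

**Lemma 8 (Initial potential).** *For $m\ge1$,*
$$\Phi_T(0)\le\kappa\Big[\Lambda_T(m)+\tfrac12\mathbb P(Y_T=0)+\tfrac14\mathbb P(B_T=m)\Big].$$

*Proof.* Let $L_n(\theta)$ be the expected number of visits of $Y$ to $0$ at times $0,\dots,n-1$, starting from $\theta$. Put $f_n(\theta)=\theta+L_n(\theta)$. Conditioning on the first step gives
$$f_{n+1}(0)=f_n(1),\qquad f_{n+1}(\theta)=\tfrac12\big(f_n(\theta-1)+f_n(\theta+1)\big)\quad(0<\theta<m).$$
Summing these identities gives, for $b<m$,
$$\mu_b(f_{n+1})=\frac{b-1}{2b}\,\mu'_{b-1}(f_n)+\frac{b+1}{2b}\,\mu'_{b+1}(f_n),$$
where the first term is absent if $b=1$. Since $U_m$ is the stationary law of $Y$, we also have $\mu_m(f_{n+1})=\mu_m(f_n)+1/M$.

A path from $m$ must pass through $\theta$ to reach $0$, so $L_n(m)\le L_n(\theta)$. Hence (4) gives
$$(\mu_m-\mu'_m)(f_n)\le\frac{2m-1}{2mM}\Big(m-\frac{m(m-1)}{2m-1}\Big)=\frac{m}{2M}<\frac14 .$$

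Now set $a_n=\mathbb E\,\mu_{B_n}(f_{T-n})+M^{-1}\sum_{l<n}\mathbb P(B_l=m)$. The preceding relations show that
$$a_{n+1}-a_n\le\tfrac14\mathbb P(B_n<m=B_{n+1}),\qquad a_0\le\mu'_1(f_T)+\tfrac14\mathbb P(B_0=m).$$
Moreover,
$$\mu'_1(f_T)=\tfrac12\big(f_T(0)+f_{T+1}(0)\big)=\Lambda_T(m)+\tfrac12\mathbb P(Y_T=0).$$
Finally, $\Phi_T(0)=\kappa a_T$ by Lemma 4(b). Summing over $n$ proves the claim. ∎

*Proof of Theorem 1(i).* For $m=0$, each round contributes at most $\|w_t-\mathbf 1/K\|_\infty\le\kappa$, and $\Lambda_T(0)=T$.

Let $m\ge1$ and $\|h\|_1\le1$. For $b<m$, Lemma 7 gives
$$P_b(x+h)-\langle p^b(x),h\rangle\le\frac{(\bar\Psi_{b-2}+\bar\Psi_{b-1}+\bar\Psi_b+\bar\Psi_{b+1})(x)}{8b}\le\frac{b-1}{2b}P_{b-1}(x)+\frac{b+1}{2b}P_{b+1}(x).$$
The last step is an equality unless $b+1=m$. In that case it follows from (4), because $\bar H_\theta$ is nondecreasing in $\theta$. For $b=m$, Lemma 7, (3) and Lemma 4(b) give
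$$P_m(x+h)-\langle p^m(x),h\rangle\le P_m(x)+\kappa/M.$$

Average these inequalities over $b=B_{T-t}$. By (2) and Lemma 4(c),
$$\Phi_{T-t}(x_t)-\langle\widehat w_t,h_t\rangle\le\Phi_{T-t+1}(x_{t-1}).$$
Sum over $t$, and use $\Phi_0(x)\ge\max x$ together with Lemma 3. This yields
$$R_T\le\Phi_T(0)+\frac m2V_T.\tag{5}$$
Every state of $Y$ moves to $0$ with probability at most $1/2$, so $\mathbb P(Y_T=0)\le1/2$. Lemma 8 completes the proof. ∎

*Proof of Theorem 1(ii).* We generate gains so that $x_t$ is always a multiple of $\mathbf 1$ plus $Y_te_i$, where $i$ is the current *label*.

- If $Y_{t-1}=0$, draw a new label $i$ uniformly from $\{1,\dots,K\}$ and set $h_t=e_i$.
- Otherwise, keep the label and set $h_t=\pm e_i$ with a fair sign.

These gains are admissible, with $z_t=e_i$ and $\widetilde f_t=\pm1$. By (1), the lead $Y_t$ is exactly the chain described above, and
$$\max x_t-\max x_{t-1}=\langle\mathbf 1,h_t\rangle.\tag{6}$$
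Given the past, $h_t$ has mean $\mathbf 1/K$ if $Y_{t-1}=0$, and mean zero otherwise. Hence, for any learner,
$$\mathbb E\big[\max x_t-\max x_{t-1}-\langle\widehat w_t,h_t\rangle\mid\text{past}\big]=\kappa\,\mathbb 1\{Y_{t-1}=0\}.\tag{7}$$
Sum over $t$, and take the preference sequence that gives equality in Lemma 3. ∎

### A.3 The Game with a Drift Budget

**Lemma 9 (Visits to zero).** *Let $Z=|\{0\le t<T:Y_t=0\}|$. Then*
$$T/M\le\mathbb EZ\le T/M+M/4,\qquad \mathbb E(T/M-Z)_+\le\sqrt T.$$

*Proof.* Let $\varphi(y)=y(M-y)$, which lies in $[0,M^2/4]$. The conditional drift of $\varphi(Y_t)$ is $M-1$ at $0$ and $-1$ elsewhere. So $\varphi(Y_T)+T-MZ$ is the value at time $T$ of a mean-zero martingale with increments bounded by $M$. Its mean gives the first claim. Its second moment is at most $M^2T$, which together with $\varphi\ge0$ gives the second. ∎

Define $g_m(v)=\kappa/M+mv/2$ and $g(v)=\sqrt{\kappa v}-v/4$. For $v>0$,
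$$g_m(v)-g(v)=\frac{v}{4M}\Big(M-2\sqrt{\kappa/v}\Big)^2\ge0.\tag{8}$$

**Proposition 10 (Lower bound within a budget).** *Suppose $m\ge1$ and $v\in I_m$, or $m=0$ and $v=2\kappa$. There is a random instance, independent of the learner, with $V_T\le(vT-2)_+$ almost surely, on which every learner satisfies*
$$\mathbb ER_T\ge Tg_m(v)-5\sqrt T-10(m+1).$$

*Proof.* Generate the gains of Theorem 1(ii) indefinitely. An *excursion* begins in a round $t$ with $Y_{t-1}=0$ and ends in the first round $t'\ge t$ with $Y_{t'}=0$. Excursions are i.i.d., and each label is independent of the path of $Y$. Call round $t$ a *hold* if $Y_{t-1}=Y_t=m$. The gains of a complete excursion without a hold sum to zero.

*Marking.* Let $\pi=vM/(2\kappa)$. For $m\ge1$ we have $\pi\in[1/(m+1),1/m]$. By gambler's ruin, an excursion reaches $m$ with probability $1/m$ and contains a hold with probability $1/(m+1)$. Mark every excursion that contains a hold. Mark each other excursion that reaches $m$ by an independent coin, chosen so that the total marking probability is $\pi$. For $m=0$, every excursion is a single hold and is marked, in agreement with $\pi=1$.

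Call an excursion a *change* if it is marked and its label differs from that of the preceding marked excursion (or from $1$, if there is none). The change indicators are i.i.d. Bernoulli with mean
$$\beta=\kappa\pi=\frac{vM}{2}\ge\frac1{2(m+1)}.$$

*Stopping.* The variable $Z$ of Lemma 9 counts the excursions begun by round $T$. Put $n=(\lfloor vT/2\rfloor-1)_+$. Let $Z'$ be the index of the $n$th change, with $Z'=0$ if $n=0$, and let $\sigma=\min\{Z,Z'\}$. Replace all gains after excursion $\sigma$ by zero, and keep the first $T$ rounds. Let $N\le n$ count the changes among the first $\sigma$ excursions.

The event $\{\sigma\ge k\}$ depends only on the first $k-1$ excursions and their marks. So (7) and Wald's identity give
$$\mathbb E\Big[\max x_T-\sum_t\langle\widehat w_t,h_t\rangle\Big]=\kappa\,\mathbb E\sigma,\qquad \mathbb EN=\beta\,\mathbb E\sigma.$$

*Preferences.* Consider the marked excursions among the first $\sigma$. Start $w_t$ at the vertex given by the first one's label, or at $e_1$ if none is marked. In each marked excursion other than the last, move to the next marked label immediately after the final round with $Y_t=m$. This sequence has $N'$ switches, where $N-1\le N'\le N$, and all of them occur by round $T$. Hence $V_T\le2n\le(vT-2)_+$.

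By (6), $\max x_T$ is the sum of all gains, so we only need to count the gains that $(w_t)$ misses.

- In a complete unmarked excursion it misses everything or nothing. The total missed is $0$.
- In a marked excursion it misses nothing unless it switches. A switch misses the final descent, whose total is $-m$.
- In an unmarked excursion cut off at time $T$, it misses at most $m$.

Therefore $\sum_t\langle h_t,w_t\rangle\ge\max x_T+m(N-2)$, and
$$\mathbb ER_T\ge(\kappa+m\beta)\,\mathbb E\sigma-2m.$$

*The number of excursions.* The variable $Z'$ has mean $n/\beta\ge T/M-4(m+1)$. Its variance is at most $n/\beta^2\le T/(M\beta)\le2T$. Together with Lemma 9, this gives
$$\mathbb E\sigma\ge T/M-(1+\sqrt2)\sqrt T-4(m+1).$$
The claim follows from $\kappa+m\beta\le2$ and $(\kappa+m\beta)/M=g_m(v)$. ∎

*Proof of Theorem 2.* Put $v=V/T$.

*Upper bounds.* By Theorem 1(i) and Lemma 9, every instance with $V_T\le V$ satisfies
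$$R_T\le Tg_m(v)+M/4+1/2.$$
If $v\in I_m$ and $V\ge2$, then $m\le\sqrt T$. This gives the upper bound in (ii).

For any $V>0$, take $m=\lfloor\sqrt{\kappa/v}\rfloor$. Then $|M-2\sqrt{\kappa/v}|\le1$ and $M\ge\sqrt{\kappa/v}$. So (8) gives
$$R_T\le\sqrt{\kappa TV}-\frac V4+\frac{V^{3/2}}{4\sqrt{\kappa T}}+\frac12\sqrt{\frac TV}+\frac34,\tag{9}$$
which proves the upper bound in (i).

*Lower bounds.* If $v\in I_m$, Proposition 10 proves the lower bound in (ii). For $m=0$, apply it at rate $2\kappa$ and note that $g_0$ is constant. By (8), this also proves (i) for these $v$.

Otherwise $v$ lies between $I_{m+1}$ and $I_m$ for some $m\le\sqrt T$. Write $v=\alpha v_1+(1-\alpha)v_2$ with $0<\alpha<1$, where
$$v_1=\min I_m=\frac{4\kappa}{M(M+1)},\qquad v_2=\max I_{m+1}=\frac{4\kappa}{(M+1)(M+2)}.$$
Concatenate independent instances from Proposition 10. Use parameters $(m,v_1)$ for $T_1=\lfloor\alpha T\rfloor$ rounds, and $(m+1,v_2)$ for the remaining $T_2$ rounds. Since $V\ge2$, the total variation is at most
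$$(v_1T_1-2)_++(v_2T_2-2)_++2\le V.$$

We have $g_m(v_1)=2\kappa/(M+1)$ and $g_{m+1}(v_2)=2\kappa/(M+2)$. Both values lie on the line $u\mapsto\kappa/(M+1)+Mu/4$. The expected regret is therefore at least
$$T\Big(\frac{\kappa}{M+1}+\frac{Mv}{4}\Big)-O(\sqrt T)\ge Tg(v)-O(\sqrt T),$$
where the last step is the AM–GM inequality. This completes (i) and (ii).

*Unknown drift.* For $k=1,\dots,\lceil\sqrt{2T}\rceil$, run a copy of Waterline with $m=\lfloor\sqrt{\kappa T}/k\rfloor$. Average their outputs by exponential weights, with rate $T^{-1/2}$ and prior proportional to $1/(k(k+1))$. Each copy's gain lies in $[-1,1]$. The standard bound for exponential weights [19, Lemma 1] shows that the average trails copy $k$ by at most
$$\sqrt T\big(\log(k(k+1))+\tfrac12\big).$$
Take $k=\max\{1,\lceil\sqrt{V_T}\rceil\}$, so that $V_T\le k^2$ and $k\le\sqrt{V_T}+1$. Applying (9) to copy $k$ with $V=k^2$ proves (iii). ∎

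### A.4 Small Drift

**Corollary 11 (Stationary preferences).** *For all $K\ge2$ and $T\ge1$,*
$$\kappa\,\mathbb E|S_T|\le R^*(T,0)\le\kappa\big(\mathbb E|S_T|+\tfrac12\mathbb P(S_T=0)\big).$$
*In particular, $R^*(T,0)=\kappa\,\mathbb E|S_T|$ when $T$ is odd.*

*Proof.* Take $m=T+2$. Then $B_T<m$ and $Y_t=|S_t|$ for $t\le T$. Since $|S_t|$ has drift $1$ at zero and no drift elsewhere, $\Lambda_T(m)=\mathbb E|S_T|$. The upper bound follows from (5) and Lemma 8. No coordinate is ever raised by $\mathcal C$, so the preference sequence in Theorem 1(ii) is constant. This gives the lower bound. ∎

**Corollary 12 (Concave guarantees).** *Fix $V>0$, and let $\Gamma=\min_{m\ge0}\{\kappa\Lambda_T(m)+mV/2\}$, with $m$ ranging over the integers. Consider the concave nondecreasing functions $F$ on $[0,\infty)$ for which some learner guarantees $\mathbb ER_T\le F(V_T)$ on all instances. The infimum of $F(V)$ over this class lies in $[\Gamma-V/2,\ \Gamma+1/2]$.*

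*Proof.* Theorem 1(i) gives the upper bound. Given $F$, let $\lambda\ge0$ be a supergradient at $V$, and put $m=\lceil2\lambda\rceil$. Then $F(V')\le F(V)-\lambda V+mV'/2$ for all $V'\ge0$. Theorem 1(ii) forces $F(V)-\lambda V\ge\kappa\Lambda_T(m)$. Since $\lambda\ge(m-1)/2$, we obtain $F(V)\ge\Gamma-V/2$. ∎

*Scope of the results.* As in [17], the quantity studied is surrogate regret, so the results make no claim about preference recovery or summary quality. The lower bounds range over all sequences allowed by the hypotheses of [17, Theorem 1], and a particular evidence extractor may produce easier ones. Our learners use the horizon $T$.

Three finer questions remain open: the constant under a hard budget that stays bounded and positive, the exact regret per round for drift rates between the intervals $I_m$, and whether the logarithm in the remainder of Theorem 2(iii) is necessary.
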